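# NO CHOICE OF INPUTS MAKES RANDOM SPARSE AUTOENCODERS FULLY LOCAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The input scopes of a sparse autoencoder (SAE) can change when the inputs are redefined, even though its activation distribution stays fixed. We ask how local the features become under the most favorable definition. The intrinsic scope curve minimizes omitted activation variance over all systems of independent inputs that generate the given representation distribution. We determine it up to constants for random overcomplete ReLU encoders on sub-Gaussian representations of fixed norm. Let the dimension $d$, width $m$, and sparsity $K$ grow proportionally. At every budget from $m$ to $d^{2-\epsilon}$, the least omitted fraction has order
$$\min\{1,\;K\log^2(m/K)/d\}.$$
One private input per feature attains this order, and omission vanishes at budget $md$. When $K\log^2(m/K)\ll d$, suitable inputs therefore make an untrained encoder look almost perfectly local. When $K\log^2(m/K)\gg d$, no inputs do, even if the SAE reconstructs accurately. The lower bound rests on a conditioning theorem, with no logarithmic loss, for subdictionaries selected by local rules that may depend arbitrarily on the dictionary.

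## 1 INTRODUCTION

An interpretation of an SAE usually proposes some input variables and explains each feature by a few of them. Anonymous (2026) measures the success of such explanations with the optimal input scope curve, the least activation variance omitted under a total dependency budget. That work exhibits input maps with the same representation distribution and very different curves, and concludes that localization must be reported relative to an intervention design.

The design, however, is chosen by the analyst. In the separation just mentioned, broad scopes come from an invertible mixing of the inputs, and undoing the mixing restores one input per feature. If such a repair were always available, broad scopes could always be blamed on the choice of variables, and narrow scopes would not by themselves show that anything was learned. We ask how much nonlocality survives the best choice of inputs.

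To answer this question, we minimize the scope curve over designs, so that the result depends only on the activation distribution. We evaluate it for random encoders, the natural baseline for an SAE that has learned nothing. The design may be chosen after seeing the weights and may use any number of inputs and any nonlinear input map.

We make three contributions.

- We construct a design with one input per feature that omits an $O(\gamma)$ fraction of the activation variance, where $\gamma\asymp K\log^2(m/K)/d$.
- We prove a matching lower bound for all designs at budgets up to $d^{2-\epsilon}$. For large $\gamma$, almost all variance is omitted. The exponent two is optimal.
- We show that a locally selected subdictionary is, after removing a vanishing fraction of its elements, as well conditioned as a uniformly random one up to a constant.

## 2 RELATED WORK

Nonlinear independent component analysis shows that many different independent factors can generate one distribution (Hyvärinen & Pajunen, 1999). In interpretability, unrestricted alignment maps can make causal abstraction vacuous (Sutter et al., 2025), and SAEs find interpretable features in random transformers (Heap et al., 2025). Our result measures how far the freedom to choose factors can improve a localization score.

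The complexity of distributions studies samplers whose outputs read few independent inputs (Viola, 2012). Lower bounds are known for structured targets such as good codes and Hamming slices (Lovett & Viola, 2012; Kane et al., 2024). Thus the existence of distributions with no local sampler is not new, and we borrow from this literature the step of conditioning on widely read inputs. Those bounds are stated in total variation, whereas scope omission allows a constant relative error on every sample. El Alaoui et al. (2022) prove Wasserstein lower bounds for spin glass samplers that are stable in the disorder. Our designs need not be stable in the weights.

Reeves (2017) compares random projections with independent Gaussians using smoothing, a second moment over two replicas, and a transport inequality. Our upper bound follows this outline, with the sequential coupling of Marton (1996), and uses sparsity to handle more projections than dimensions. The closest threshold result concerns random geometric graphs. Bangachev & Bresler (2024) couple their edges to independent edges when $d\gtrsim np\log^4 n$ and give a spectral obstruction when $d\lesssim np\log(1/p)$, under mild side conditions. Our obstruction is also spectral. For activation vectors, we identify the power of the logarithm and exclude all local samplers as well as the independent one.

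Norm bounds for random subdictionaries usually assume uniform, independent, or rejective sampling (Rudelson & Vershynin, 2007; Tropp, 2008; Ruetz & Schnass, 2020). General concentration bounds under local dependence deteriorate with the degree of dependence (Paulin, 2012; Gavinsky et al., 2015), which is polynomial here. We combine gradual revealing of inputs, as in Eldan & Gross (2022), with a trace exponential supermartingale, as in Tropp (2011). Deleting a few coordinates to regularize a norm appears in Feige & Ofek (2005) and Rebrova & Vershynin (2018).

## 3 INPUT LOCALIZATION WITHOUT A DECLARED DESIGN

### 3.1 THE INTRINSIC SCOPE CURVE

Fix a representation distribution $\mu$ on $\mathbb R^d$ and an encoder $z=\mathrm{Enc}(h)\in\mathbb R^m$. A *design* consists of independent inputs $x_1,\dots,x_n$ and a representation $h=h(x,\xi)$ with law $\mu$. Here $\xi$ is independent randomness that no scope may read. When $\mu$ has finite support, $\xi$ can be replaced by finitely many additional binary inputs.

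The number of inputs and their marginals are arbitrary, but each input takes at most $d^{10}$ values. Any larger fixed exponent gives the same results. Some restriction is necessary, since otherwise a single input could contain all of $h$.

Following Anonymous (2026), scopes $A_1,\dots,A_m\subseteq[n]$ have cost and omission
$$B(A)=\sum_j|A_j|,\qquad \Gamma_z(A)=\sum_j\mathbb E\big[(z_j-\mathbb E[z_j\mid x_{A_j}])^2\big].$$
The curve of a given design is $\mathcal L_z(B)=\min_{B(A)\le B}\Gamma_z(A)$.

**Definition 1** (Intrinsic scope curve)**.** For $B\ge0$, let
$$\boxed{\mathcal L^\star(B)=\inf_{\text{designs}}\mathcal L_z(B).}\tag{1}$$

We normalize by $W_z=\sum_j\mathrm{Var}(z_j)$, which is the same for every design.

### 3.2 RANDOM OVERCOMPLETE ENCODERS

We assume that, for a constant $L$,
$$\|h\|^2=d,\qquad \mathbb E_\mu e^{\langle v,h\rangle}\le e^{L\|v\|^2}\quad\text{for all }v.\tag{2}$$
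Examples include the uniform laws on $\{-1,1\}^d$ and on the sphere. Let $U\in\mathbb R^{m\times d}$ have independent $N(0,1/d)$ entries and rows $u_j$. Freeze $U$ and set
$$z_j=f(\langle u_j,h\rangle),\qquad f(a)=t\,\mathrm{ReLU}(a-t).\tag{3}$$
The factor $t$ gives active features amplitude of order one and does not affect the normalized curve. The firing probability and expected sparsity are $\pi=\Pr(N(0,1)>t)$ and $K=m\pi$.

Fix $t$ and $\kappa\in[\pi,1]$, take $m=\lfloor\kappa d/\pi\rfloor$, and let $d\to\infty$. Then $K\le d\le m$ and $K/d\to\kappa$. The governing parameter is
$$\gamma=\kappa t^4\asymp\frac{K\log^2(m/K)}{d}.\tag{4}$$

Constants $c,C,t_0$ depend only on $L$, while $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$. None depends on $t$ or $\kappa$. The notation $O(\cdot)$ and $o(\cdot)$ refers to $d\to\infty$ and may depend on all fixed parameters, but never on the design. Unmarked matrix norms are operator norms.

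## 4 THE INTRINSIC CURVE OF A RANDOM SAE

**Theorem 1** (Omission under the best design)**.** *Fix $t\ge t_0$, $\kappa\in[\pi,1]$, and $\epsilon\in(0,1)$. With probability $1-o(1)$ over $U$, the following hold.*

1. *There is a design, with alphabet sizes independent of $d$, in which each feature reads at most one input and the omitted fraction is at most $C\gamma/(1+C\gamma)$.*
2. *Every design satisfies*
$$\frac{\mathcal L_z(d^{2-\epsilon})}{W_z}\ge\max\big\{c_\epsilon\min\{1,\gamma\},\;1-C_\epsilon\gamma^{-1/3}\big\}.$$
3. *At budget $md$, we have $\mathcal L^\star(md)/W_z=o(1)$.*

*Consequently, for all $m\le B\le d^{2-\epsilon}$,*
$$\boxed{c_\epsilon\min\{1,\gamma\}\;\le\;\frac{\mathcal L^\star(B)}{W_z}\;\le\;C\min\{1,\gamma\}.}\tag{5}$$

The intrinsic curve thus has a long plateau. Raising the mean scope from one input to $d^{1-\epsilon}$ inputs improves omission by at most a constant factor, even if the inputs are redesigned for the larger budget. Since $md=O(d^2)$, part 3 shows that the plateau cannot extend to every quadratic budget.

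Taking $d\to\infty$ first, the omitted fraction on the plateau tends to zero exactly when $\gamma\to0$, and tends to one exactly when $\gamma\to\infty$. The transition occurs at $K\asymp d/\log^2(m/K)$. This is a logarithmic factor below the scale $d/\log(m/K)$ familiar from sparse recovery.

Scope curves do not involve the decoder. Adding a tied decoder shows that the obstruction applies to accurate autoencoders.

**Corollary 1** (Accurate and sparse, but nonlocal under every design)**.** *Fix $\delta,\epsilon\in(0,1)$, take $t$ sufficiently large, and let $\kappa=1/t$. With probability $1-o(1)$, the reconstruction $\widehat h=U^{\mathsf T}z$ satisfies*
$$K\le\delta d,\qquad \mathbb E\|h-\widehat h\|^2\le\delta d,\qquad \mathcal L^\star(d^{2-\epsilon})\ge(1-\delta)W_z.$$

For part 1, we reveal the activations one at a time. When $\gamma$ is small, earlier activations change the distribution of the next one only slightly. We can then couple the whole code to independent variables and declare those variables to be the inputs. Appendix B gives the proof and also treats part 3. The harder question is why overlapping scopes cannot remove the remaining error.

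## 5 LOWER CONSTRAINTS THAT HOLD FOR EVERY DESIGN

### 5.1 ACTIVE FEATURES SHARE A DIRECTION

Write $M=UU^{\mathsf T}-I$ and $a=Uh$. Separating the direction of $h$ gives
$$M=aa^{\mathsf T}/d+M^\perp.\tag{6}$$
On the active set, every $a_j$ exceeds $t$, so the first term has norm of order $\kappa t^2$. The second term has norm of order $\sqrt\kappa$ there, as it would on a random set of $K$ features. The squared ratio of these scales is $\gamma$.

An accurate local explanation must reproduce this common direction. We show that local rules cannot create it.

### 5.2 LOCAL RULES SELECT WELL CONDITIONED SETS

A family of functions of independent inputs is *read-$k$* if each input is used by at most $k$ of the functions. Set $k=d^{1-\epsilon/2}$.

**Theorem 2** (Conditioning under local selection)**.** *With probability $1-o(1)$ over $U$, the following holds simultaneously for all read-$k$ families $\phi_1,\dots,\phi_m\in[0,1]$ on at most $d^2$ inputs, each with at most $d^{10}$ values. If $\mathbb E\phi_j\le2\pi$ for every $j$, there is a set $S=S(x)\subseteq[m]$ with $\mathbb E|S^c|=o(d)$ such that, for $\Phi=\mathrm{diag}(\phi)$,*
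$$\boxed{\big\|(\Phi^{1/2}M\Phi^{1/2})_{SS}\big\|\le C_\epsilon\sqrt\kappa.}\tag{7}$$

The functions may be chosen after seeing $U$, and they are far too numerous for a union bound. A union bound over selected sets gives only order $t\sqrt\kappa+\kappa t^2$, which exceeds the signal in equation 6.

Our proof instead reveals the inputs continuously and follows the spectrum of a weighted Gram matrix. A concave choice of weights creates a negative drift. This drift controls large eigenvalues as long as their eigenvectors are spread over many more than $k$ features. Features on which they concentrate can be deleted at small total cost. Appendix C proves Theorem 2.

A design with budget $d^{2-\epsilon}$ has only $d^{1-\epsilon/2}$ inputs that appear in more than $k$ scopes. These inputs carry too little information to predict the code, and conditioning on them leaves a read-$k$ family. Comparing equations 6 and 7 then gives part 2 of Theorem 1. Appendix D contains this argument and the proof of Corollary 1.

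## 6 DISCUSSION AND CONCLUSION

An activation distribution does not determine the scope curve, but it does impose a floor on it. For random encoders, this floor has order $\min\{1,K\log^2(m/K)/d\}$ over nearly the whole range from linear to quadratic budgets. It gives a chance level for localization when the analyst is free to search for input variables. Omission above this level can arise from the search alone. Omission well below it shows that the encoder or the representation departs from the random baseline.

The favorable design is an existence result, and its inputs need not have semantic meaning. Our results are asymptotic, the constants are not optimized, and we make no claim about trained language model SAEs. The exact height of the plateau remains open.

## REFERENCES

Anonymous. Sparse autoencoders do not guarantee local features. Submission to ICLR 2027, 2026.

K. Bangachev and G. Bresler. Sandwiching random geometric graphs and Erdős–Rényi with applications: Sharp thresholds, robust testing, and enumeration. arXiv:2408.00995, 2024.

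K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. In *FOCS*, 2022.

R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Inventiones Mathematicae*, 2022.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.

T. Heap, T. Lawson, L. Farnik, and L. Aitchison. Sparse autoencoders can interpret randomly initialized transformers. arXiv:2501.17727, 2025.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

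D. Kane, A. Ostuni, and K. Wu. Locality bounds for sampling Hamming slices. In *STOC*, 2024.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electronic Journal of Probability*, 2020.

S. Lovett and E. Viola. Bounded-depth circuits cannot sample good codes. *Computational Complexity*, 2012.

K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 1996.

D. Paulin. Concentration inequalities in locally dependent spaces. arXiv:1212.2013, 2012.

E. Rebrova and R. Vershynin. Norms of random matrices: Local and global problems. *Advances in Mathematics*, 2018.

G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2017.

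M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 2007.

S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082, 2020.

D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? In *NeurIPS*, 2025.

J. Tropp. On the conditioning of random subdictionaries. *Applied and Computational Harmonic Analysis*, 2008.

J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.

E. Viola. The complexity of distributions. *SIAM Journal on Computing*, 2012.

## A PROPERTIES OF A TYPICAL ENCODER

Let $\nu$ be the law of $f(N(0,1))$. It has mass $1-\pi$ at zero, and its positive part has density proportional to $e^{-s-s^2/(2t^2)}$. Hence its mean $z_*$ is at most $\pi$, its $p$th moment is at most $p!\,\pi$, and both $\mathrm{Var}(\nu)$ and $\nu([2,\infty))$ are at least $c\pi$. For independent $h,h'\sim\mu$, equation 2 gives
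$$\Pr(|\langle h,h'\rangle|>rd)\le2e^{-dr^2/(4L)}.\tag{8}$$

Define the active set $Z=\{j:a_j>t\}$, the cutoff $\psi(s)=\min\{1,(s-1)_+\}$, and $g=\psi(z)$, applied coordinatewise.

**Lemma 1** (Typical encoder)**.** *With probability $1-o(1)$, the matrix $U$ has the following properties.*

- **(E1)** $\|U\|^2\le Cm/d$. *In particular,* $\pi\|M\|\le C\kappa$.
- **(E2)** $\|M_{JJ}\|\le d^{-\epsilon/5}$ *whenever* $|J|\le2k$.
- **(E3)** *For every diagonal $0\preceq P\preceq I$ with $\mathrm{tr}P\le4K$, the matrix $P^{1/2}MP^{1/2}$ has $O(1)$ eigenvalues of modulus above $C_1\sqrt\kappa$.*
- **(E4)** *Uniformly over variables $\Omega$ coupled to $h$ and taking at most $\exp(d^{1-\epsilon/3})$ values,* $\mathbb E\|\mathbb E[z\mid\Omega]-z_*\mathbf 1\|^2=o(d)$. *Also* $W_z\sim m\mathrm{Var}(\nu)\asymp K$ *and* $\sum_j\mathbb E[z_j^3+z_j^6]\le CK$.
- **(E5)** *With probability $1-o(1)$ over $h\sim\mu$,*
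$$|Z|\le2K,\qquad\|g\|_1\ge cK,\qquad\|M^\perp_{ZZ}\|\le C\sqrt\kappa,\qquad|g^{\mathsf T}M^\perp g|\le d^{2/3}.$$

*Proof.* For a fixed set $J$, the Gaussian singular value bounds (Davidson & Szarek, 2001) give $\|M_{JJ}\|\le2r+r^2$ with $r=\sqrt{|J|/d}+u$, except with probability $2e^{-du^2/2}$. Taking $J=[m]$ proves (E1). A union bound with $u=C\sqrt{k\log m/d}$ proves (E2).

For (E3), first fix $P$. The matrix $P^{1/2}UU^{\mathsf T}P^{1/2}$ is the sample covariance of $d$ draws from $N(0,P)$. Since $\|P\|\le1$, Koltchinskii & Lounici (2017) give
$$\mathbb E\|P^{1/2}MP^{1/2}\|\le C\big(\sqrt{\mathrm{tr}P/d}+\mathrm{tr}P/d\big)\le C\sqrt\kappa.$$
Thus the matrices $U_0$ for which this norm is at most $2C\sqrt\kappa$ have probability at least $1/2$. By Gaussian isoperimetry, $U$ lies within Frobenius distance $r$ of such a matrix except with probability $e^{-dr^2/2}$. In that case, (E1) gives $\|UU^{\mathsf T}-U_0U_0^{\mathsf T}\|_F=O(1)$ for $r=O(1)$. The weighted difference has only $O(1)$ singular values above $\sqrt\kappa$, so Weyl's inequality proves the claim for this $P$.

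Now round the entries of $P^{1/2}$ down to a grid whose mesh is a small constant, depending on $t$ and $\kappa$. By (E1), this changes $P^{1/2}MP^{1/2}$ by at most $\sqrt\kappa$ in norm. The grid has $e^{O(d)}$ points, so a sufficiently large constant $r$ permits a union bound.

For (E4), put $R=\langle z(h)-z_*\mathbf1,z(h')-z_*\mathbf1\rangle$. For fixed $h,h'$ and random $U$, this is a sum of $m$ independent subexponential variables. By the Hermite expansion, each has mean at most $\mathrm{Var}(\nu)|\langle h,h'\rangle|/d$. Fix $\eta>0$. Equation 8, Bernstein's inequality, and Markov's inequality show that a typical $U$ satisfies
$$(\mu\otimes\mu)(R>\eta d)\le\delta,$$
where $\delta$ is exponentially small in $d$.

Next draw $h,h'$ independently given $\Omega$, whose $N$ values have probabilities $p_1,\dots,p_N$. Each conditional law is at most $\mu/p_i$, so
$$\Pr(R>\eta d)\le\sum_i\min\{p_i,\delta/p_i\}\le N\sqrt\delta=o(1).$$
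Here $R=O(d)$ by (E1), and $\mathbb ER=\mathbb E\|\mathbb E[z\mid\Omega]-z_*\mathbf1\|^2$. Letting $\eta$ decrease slowly proves the first claim. The others follow from the case of constant $\Omega$ and Chebyshev's inequality for the independent summands $\mathbb E_\mu z_j^p$.

For (E5), fix $h$. The entries of $a$ are independent standard Gaussians, which gives the first two bounds. The matrix $M^\perp+I$ is independent of $a$ and is the Gram matrix of $m$ independent $N(0,I_{d-1}/d)$ vectors. The singular value bound gives the third claim, and chi-square concentration gives the fourth. Average over $h$ and apply Markov's inequality in $U$. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 TRANSPORT FOR ONE ACTIVATION

Write $\mathsf W_2$ for the quadratic Wasserstein distance. The next inequality is an instance of the known relation between Poincaré and transport inequalities (Liu, 2020). We include a direct proof.

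**Lemma 2** (Transport from chi-square)**.** *If $p$ is a probability density relative to $\nu$, then $\mathsf W_2^2(p\nu,\nu)\le8\int(p-1)^2d\nu$.*

*Proof.* The map $a\mapsto-\log\Pr(N(0,1)>a)$ sends a standard Gaussian to a standard exponential and has derivative at least $t$ for $a\ge t$. Thus $\nu$ is a 1-Lipschitz image of the exponential law. After lifting $p$, it suffices to treat that law.

Write the tail of the perturbed law as $e^{-x}(1+\delta(x))$, and let $(X,Y)$ be the monotone coupling. Use $(X-Y)_+^2=2\iint_{x<y}\mathbf1[Y\le x,\,X>y]\,dx\,dy$ and its counterpart for $(Y-X)_+^2$. Integrating out the threshold of the exponential variable gives
$$\mathbb E(X-Y)^2\le2\int_0^\infty e^{-x}\big[(1+\delta)\log(1+\delta)-\delta\big]dx\le2\int_0^\infty e^{-x}\delta^2dx.$$
Finally, $\delta(x)=\int_0^\infty(p(x+s)-1)e^{-s}ds$. Translation by $s$ has norm at most $e^{s/2}$ on $L^2(e^{-x}dx)$, so Minkowski's inequality gives $\|\delta\|\le2\|p-1\|$. ∎

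### B.2 EARLIER ACTIVATIONS SAY LITTLE ABOUT THE NEXT ONE

Assume that $\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small constant. This subsection does not use $m\ge d$, and its expectations include $U$. With independent standard Gaussians $\zeta_j$, define
$$\widetilde z_j=f\big(\sqrt{1-\kappa}\,a_j+\sqrt\kappa\,\zeta_j\big).$$
The Hermite expansion and $\mathbb E[f'^2]=t^2\pi$ give
$$\mathbb E\|z-\widetilde z\|^2\le2\kappa t^2K\le2\gamma K.\tag{9}$$

Let $\ell(s\mid a_j)$ be the conditional density of $\widetilde z_j$ relative to $\nu$. For fixed $h,h'$, put $\rho=(1-\kappa)\langle h,h'\rangle/d$ and
$$R_\rho(s)=\mathbb E_u\big[\ell(s\mid\langle u,h\rangle)\,\ell(s\mid\langle u,h'\rangle)\big].$$
This is the density at $(s,s)$, relative to $\nu\otimes\nu$, of the image under $f$ of two Gaussians with correlation $\rho$. Writing $b(s)=t+s/t$, we obtain
$$R_\rho(0)\le1+2\pi|\rho|,\qquad R_\rho(s)=\frac{\exp\{b(s)^2\rho/(1+\rho)\}}{\sqrt{1-\rho^2}}\quad(s>0).\tag{10}$$
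Given $s>0$, the variable $b(s)^2-t^2$ is stochastically dominated by twice a standard exponential. Therefore
$$\int R_\rho\,d\nu-1\le C\pi t^2|\rho|\qquad\text{when }|\rho|\le1/(10t^2).\tag{11}$$
The integral is $O(1)$ for all possible $\rho$, because $|\rho|\le1-\kappa$.

Fix $j$, and draw $h,h'$ independently from the posterior given $(U,\widetilde z_{<j})$. We claim that, uniformly in $j$,
$$\Pr(|\rho|>\rho_0)=o(1),\qquad\rho_0=C'\kappa t^2,\tag{12}$$
for a sufficiently large constant $C'$.

To see this, let $\Lambda(h)=\prod_{i<j}\ell(\widetilde z_i\mid\langle u_i,h\rangle)$ and $\bar\Lambda=\int\Lambda\,d\mu$. Consider the reference law under which $U$, $\widetilde z_{<j}\sim\nu^{\otimes(j-1)}$, and $h,h'\sim\mu$ are independent. The actual law has density $\Lambda(h)\Lambda(h')/\bar\Lambda$ relative to it. In particular, $\Pr(\bar\Lambda<1/d)\le1/d$.

Let $\mathcal G$ be the event that at most $2K$ earlier observations are positive and that their values of $b(\widetilde z_i)^2$ sum to at most $CKt^2$. The observations are marginally independent with law $\nu$, so $\Pr(\mathcal G)=1-o(1)$ uniformly in $j$. On $\mathcal G\cap\{|\rho|>\rho_0\}$, equation 10 gives
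$$\prod_{i<j}R_\rho(\widetilde z_i)\le\exp\{CKt^2|\rho|+CK\rho^2\log(1/\kappa)\}\le e^{d\rho^2/(8L)},$$
provided $C'$ is large and $\gamma_0$, hence $\kappa$, is small. Integrating over $U$ under the reference law and using equation 8 yields
$$\Pr(|\rho|>\rho_0)\le o(1)+d\,\mathbb E_{\mu\otimes\mu}\big[e^{d\rho^2/(8L)};|\rho|>\rho_0\big]\le o(1)+4d\,e^{-d\rho_0^2/(8L)}.$$
This proves equation 12.

Let $p_j$ be the conditional density of $\widetilde z_j$ given $(U,\widetilde z_{<j})$. It is the posterior average of $\ell(\cdot\mid\langle u_j,h\rangle)$, and the posterior is independent of $u_j$. Choose $\gamma_0\le1/(10C')$. Equations 11 and 12 then imply
$$\mathbb E\int(p_j-1)^2d\nu=\mathbb E\int R_\rho\,d\nu-1\le C\pi\gamma+o(1).\tag{13}$$

### B.3 ONE INPUT PER FEATURE

Suppose first that $\gamma\le\gamma_0$. Given $U$ and all earlier pairs, draw $(\widetilde z_j,y_j)$ from the monotone coupling of $p_j\nu$ and $\nu$. For every $U$, the $y_j$ are then independent with law $\nu$. Draw $h$ from its posterior given $(U,\widetilde z)$, so that $h\sim\mu$ given $U$. Lemma 2 and equations 9 and 13 give
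$$\mathbb E_U\mathsf W_2^2\big(\mathrm{Law}(z\mid U),\nu^{\otimes m}\big)\le C\gamma K.$$

By equation 2, this Wasserstein distance is $Ct$-Lipschitz in $U$ for the Frobenius norm. Gaussian concentration therefore gives the same bound, with a larger constant, for a typical $U$.

Fix such a $U$ and a coupling of $h$ and $y$ attaining the bound. Round each $y_j$ to a finite set with mean squared error at most $\pi\gamma$, and call the result $x_j$. These inputs are independent, and their alphabet does not depend on $d$. With $A_j=\{j\}$,
$$\Gamma_z(A)\le\mathbb E\|z-x\|^2\le C_0\gamma W_z.$$

Decrease $\gamma_0$ so that $C_0\gamma_0\le1/2$. If $\gamma>\gamma_0$, apply the construction to the first $\gamma_0/\gamma$ fraction of the features. It explains at least half of their variance. By the argument for (E4), this is at least $\gamma_0W_z/(3\gamma)$. The two cases together prove part 1 of Theorem 1.

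### B.4 A QUADRATIC BUDGET

Partition the sphere using cubes of side $1/d$. There are at most $d^{2d}$ cells. Generate the cell of $h$ by the quantile transform of a uniform variable on $[0,1]$, and declare its first $d$ digits in base $d^3$ to be the inputs. They are independent and determine the cell except with probability $d^{-d}$. If every feature reads all of them, then
$$\Gamma_z(A)\le t^2\|U\|^2(d^{-1}+4d^{1-d})=o(1).$$
This proves part 3. ∎

## C PROOF OF THE CONDITIONING THEOREM

Fix $U$ satisfying (E1)–(E3). All remaining randomness comes from the inputs. Let $J_i$ be the set of functions that read input $i$, so $|J_i|\le k$.

### C.1 REVEALING THE INPUTS

Take independent Brownian motions $\omega_i$, and realize $x_i$ as a step function of $\omega_i(1)$ with at most $d^{10}$ steps. Define
$$p_j(s)=\mathbb E[\phi_j\mid\omega(s)],\qquad dp_j=\sum_i\sigma_{ij}\,d\omega_i.$$
Here $\sigma_{ij}=0$ unless $j\in J_i$. Gaussian integration by parts and Bessel's inequality give $\sum_i\sigma_{ij}^2\le1/(1-s)$.

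We run the process until $s_*=1-d^{-30}$. Two independent continuations from that time produce different inputs with probability $O(d^{12}\sqrt{1-s_*})=O(d^{-3})$. Hence, with probability $1-o(1)$,
$$|p_j(s_*)-\phi_j|\le\pi\qquad\text{for every }j.\tag{14}$$

Let $P$ be diagonal with entries $P_j=\frac12(\pi+2p_j-p_j^2)\in[\pi/2,1]$. Initially $P\preceq3\pi I$. Itô's formula gives
$$dP=\sum_i\delta_i\,d\omega_i-\tfrac12\Sigma\,ds,\qquad\sum_i\delta_i^2\preceq\Sigma\preceq\frac{I}{1-s},\tag{15}$$
where $\delta_i=\mathrm{diag}((1-p_j)\sigma_{ij})_j$ is supported on $J_i$ and $\Sigma=\mathrm{diag}(\sum_i\sigma_{ij}^2)_j$.

### C.2 TWO BOUNDS ALONG THE PATH

Put $N_i=(MPM)_{J_iJ_i}$. We show that, with probability $1-o(1)$, for all $s\le s_*$,
$$\mathrm{tr}P<4K,\qquad\max_i\|N_i\|<C_2\kappa.\tag{16}$$

The martingale $\sum_jp_j$ starts at most at $2K$. Its variance is at most $km$, because $(\sum_j\sigma_{ij})^2\le k\sum_j\sigma_{ij}^2$. Since $km=o(K^2)$, Doob's inequality keeps it below $3K$ with probability $1-o(1)$. This gives the first bound.

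For the second, $M^2\preceq\|U\|^2UU^{\mathsf T}+I$. Together with (E1) and (E2), this gives $\|N_i(0)\|\le C\kappa$. Fix $i$, write $J=J_i$, and let $H_l=(M\delta_lM)_{JJ}$. Applying (E2) to $J\cup J_l$ gives
$$H_l^2\preceq\lambda^{-1}(M\delta_l^2M)_{JJ},\qquad\lambda=d^{2\epsilon/5}.$$
The second derivative of $\mathrm{tr}\,e^{\lambda N}$ in direction $H$ is at most $\lambda^2\mathrm{tr}(e^{\lambda N}H^2)$. By equation 15, the drift of $\mathrm{tr}\,e^{\lambda N_i}$ is therefore at most
$$\frac\lambda2\,\mathrm{tr}\Big[e^{\lambda N_i}\Big(M\Big(\sum_l\delta_l^2-\Sigma\Big)M\Big)_{JJ}\Big]\le0.$$
The maximal inequality for nonnegative supermartingales shows that $\|N_i\|$ ever exceeds $\|N_i(0)\|+\kappa$ with probability at most $ke^{-\lambda\kappa}$. A union bound over the inputs proves equation 16.

From now on, stop the process at $s_*$ or at the first failure of equation 16, whichever comes first.

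### C.3 THE POTENTIAL AND THE DELETION RULE

Choose an even integer $q$ with $d^{\epsilon/8}\le2^q<4d^{\epsilon/8}$. Set $\theta=c_\epsilon/\sqrt\kappa$, with $c_\epsilon$ small enough that
$$\theta^2C_2\kappa\le\tfrac12,\qquad\theta\max\{C_1\sqrt\kappa,\;3\pi\|M\|\}\le2^{-8/\epsilon}.\tag{17}$$
Define
$$\widetilde M=\theta M,\qquad X=P^{1/2}\widetilde MP^{1/2},\qquad F=\mathrm{tr}X^q=\mathrm{tr}(P\widetilde M)^q.$$
Equation 17 gives $F(0)\le m/d=O(1)$.

Whenever a feature satisfies $(X^q)_{jj}\ge\eta:=1/(kq^2)$, delete it by permanently setting its entries of $P$, $\Sigma$, and every $\delta_i$ to zero. Delete features one at a time, recomputing $X$ after each deletion. Deletion preserves equation 16 and the inequalities in equation 15.

Write $T_a=\widetilde M(P\widetilde M)^a$. Let $(\lambda_\alpha,e_\alpha)$ be orthonormal eigenpairs of $X$, and set $v_\alpha=\widetilde MP^{1/2}e_\alpha$. Then
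$$T_a=\sum_\alpha\lambda_\alpha^{a-1}v_\alpha v_\alpha^{\mathsf T}\quad(a\ge1),\qquad P^{1/2}v_\alpha=\lambda_\alpha e_\alpha.\tag{18}$$

Since $q$ is even, $\partial F/\partial P_j=q(T_{q-1})_{jj}\ge0$ for all $P\succeq0$. Also $P_j\,\partial F/\partial P_j=q(X^q)_{jj}$. At a deletion, replacing $P_j$ by $rP_j$ therefore makes $F$ a nondecreasing polynomial in $r\in[0,1]$. Its degree is at most $q$, and its derivative at $r=1$ is at least $q\eta$. Markov's polynomial inequality bounds this derivative by $q^2$ times the oscillation on $[0,1]$. Thus
$$\text{each deletion decreases }F\text{ by at least }\eta/q.\tag{19}$$

### C.4 THE DRIFT BETWEEN DELETIONS

By Itô's formula, the drift of $F$ is
$$\frac q2\Big[-\mathrm{tr}(\Sigma T_{q-1})+\sum_i\sum_{a+b=q-2}\mathrm{tr}(\delta_iT_a\delta_iT_b)\Big].\tag{20}$$
Let $E_{i\alpha}=\|\delta_iv_\alpha\|^2$. Equations 15 and 18 give
$$\mathrm{tr}(\Sigma T_{q-1})\ge\sum_{i,\alpha}|\lambda_\alpha|^{q-2}E_{i\alpha}.\tag{21}$$

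Fix $i$. We need two estimates. First, equations 16 and 17 give
$$\sum_\beta(v_\beta^{\mathsf T}\delta_iv_\alpha)^2=\|P^{1/2}\widetilde M\delta_iv_\alpha\|^2\le\tfrac12E_{i\alpha}.\tag{22}$$
Second, every surviving feature has $P_j\ge\pi/2$. Equation 18 and the deletion rule imply
$$\sum_{|\lambda_\beta|>1}v_\beta(j)^2\le\frac2\pi(X^q)_{jj}\le\frac{2\eta}\pi.$$
The vector $\delta_iv_\alpha$ is supported on at most $k$ surviving features, so Cauchy–Schwarz gives
$$\sum_{|\lambda_\beta|>1}(v_\beta^{\mathsf T}\delta_iv_\alpha)^2\le\frac{2}{\pi q^2}E_{i\alpha}.\tag{23}$$

Now consider the inner sum in equation 20. By (E2), the terms with $a=0$ or $b=0$ contribute at most
$$2\theta d^{-\epsilon/5}\sum_\alpha|\lambda_\alpha|^{q-3}E_{i\alpha}.$$
Expand the other terms using equation 18, and charge each pair of eigenvalues to one of larger modulus. They contribute at most
$$2\sum_\alpha\ \sum_{\beta:\,|\lambda_\beta|\le|\lambda_\alpha|}\Big(\sum_{r=0}^{q-4}|\lambda_\alpha|^{q-4-r}|\lambda_\beta|^r\Big)(v_\beta^{\mathsf T}\delta_iv_\alpha)^2.$$
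The sum in parentheses is always at most $q|\lambda_\alpha|^{q-4}$. It is at most $2|\lambda_\alpha|^{q-4}$ when $|\lambda_\alpha|\ge2$ and $|\lambda_\beta|\le1$.

If $|\lambda_\alpha|\ge2$, equations 22 and 23 bound the total charge to $\alpha$ by
$$\Big(2+\frac4{\pi q}+2\theta d^{-\epsilon/5}|\lambda_\alpha|\Big)|\lambda_\alpha|^{q-4}E_{i\alpha}\le|\lambda_\alpha|^{q-2}E_{i\alpha}$$
for large $d$. The negative drift in equation 21 absorbs this charge.

If $|\lambda_\alpha|<2$, equation 22 bounds the charge by $2q|\lambda_\alpha|^{q-4}E_{i\alpha}$. Summing over inputs gives $\sum_iE_{i\alpha}\le\|v_\alpha\|^2/(1-s)=O(1)/(1-s)$. Moreover, (E3) and equation 17 give
$$\sum_{|\lambda_\alpha|<2}|\lambda_\alpha|^{q-4}\le O(2^q)+m\,2^{-8(q-4)/\epsilon}=O(2^q).$$
The drift of $F$ is therefore at most $O(q^22^q)/(1-s)$.

### C.5 COMPLETION OF THE PROOF

All coefficients are bounded on $[0,s_*]$, so the stochastic integrals have mean zero. Let $S$ be the final surviving set. Integrating the drift and using equation 19 gives
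$$\mathbb EF_{\rm final}+\frac\eta q\,\mathbb E|S^c|=O(d^{\epsilon/8}\log^3d).$$
Consequently $\mathbb E|S^c|=O(d^{1-3\epsilon/8}\log^6d)=o(d)$. Since $4^q\ge d^{\epsilon/4}$, Markov's inequality also gives $\|X_{\rm final}\|\le4$ with probability $1-o(1)$.

With probability $1-o(1)$, the process reaches $s_*$ and equation 14 holds. Every survivor then has $P_j\ge(\pi+p_j)/2\ge\phi_j/2$, so
$$\|(\Phi^{1/2}M\Phi^{1/2})_{SS}\|\le8/\theta=C_\epsilon\sqrt\kappa.$$
On the exceptional event, take $S=\varnothing$. Finally, replace $S$ by a largest set satisfying this inequality, which can be chosen as a function of $x$ alone. ∎

## D PROOF OF THE LOWER BOUNDS

Fix $U$ satisfying Lemma 1. Take any design and any scopes with $B(A)\le d^{2-\epsilon}$, and write $\Gamma_z(A)=\tau W_z$.

### D.1 CONDITIONING ON WIDELY READ INPUTS

Let $H$ contain the inputs that appear in more than $k$ scopes. Then $|H|\le d^{1-\epsilon/2}$, so (E4) applies to $\Omega=x_H$. Define
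$$y_j=\mathbb E[z_j\mid x_{A_j\cup H}].$$
Enlarging scopes cannot increase omission, so $\mathbb E\|z-y\|^2\le\tau W_z\le C\tau K$.

Call $j$ *good* if $\mathbb E[z_j\mid x_H]\le2\pi$. Since $z_*\le\pi$, (E4) shows that the expected number of other features is $o(d)$. Set
$$\phi_j=\min\{1,y_j\}\mathbf1[j\text{ good}],\qquad b_j=\psi(y_j)\mathbf1[j\text{ good}].$$
Given $x_H$, both families are read-$k$, use at most $d^2$ inputs, and have means at most $2\pi$. Apply Theorem 2 to $\phi$ for each value of $x_H$, obtaining a set $S$.

Also take the functional ANOVA decomposition $b=\sum_Tb_T$ given $x_H$. As observed by Anonymous (2026), a component on $T$ is supported on features whose scopes contain $T$. For $T\ne\varnothing$, this is a fixed set of at most $k$ features. Orthogonality of the components, (E1), and (E2) yield
$$\mathbb E[b^{\mathsf T}Mb]\le4\pi^2m\|M\|+d^{-\epsilon/5}m\le C\kappa K+o(d).\tag{24}$$

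### D.2 THE OMISSION FLOOR

Let $b'=b\mathbf1_S$, let $v=\min\{b',g\}$ coordinatewise, and put $\Delta=\|b'-g\|$. Since $\psi$ is 1-Lipschitz with values in $[0,1]$,
$$\|v-b'\|\le\Delta,\qquad\|v-g\|\le\Delta,\qquad\mathbb E\Delta^2\le C\tau K+o(d).$$
We estimate $v^{\mathsf T}Mv$ in two ways.

Both $v$ and $b'$ are supported on $S\cap\{j:\phi_j=1\}$. Theorem 2 therefore gives
$$v^{\mathsf T}Mv\le b'^{\mathsf T}Mb'+2C_\epsilon\sqrt\kappa\,\Delta\|b\|.$$
Replacing $b'$ by $b$ changes the quadratic form by at most $2\|M\|\sqrt{m|S^c|}$, whose expectation is $o(d)$. Using $\mathbb E\|b\|^2\le2K$ and equation 24, we obtain
$$\mathbb E[v^{\mathsf T}Mv]\le C\kappa K+C_\epsilon\sqrt{\kappa\tau}\,K+o(d).\tag{25}$$

Both $v$ and $g$ are also nonnegative and supported on $Z$. On the event in (E5), equation 6 gives
$$v^{\mathsf T}Mv\ge\frac{t^2}d\|v\|_1^2-C\sqrt{\kappa K}\,\Delta-d^{2/3},\qquad\|v\|_1\ge cK-\sqrt{2K}\,\Delta.$$
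Off that event, $v^{\mathsf T}Mv\ge-m$. If $\tau$ is below a small constant $\tau_0$, Jensen's inequality implies
$$\mathbb E[v^{\mathsf T}Mv]\ge c\kappa t^2K-C\sqrt{\kappa\tau}\,K-o(d).\tag{26}$$

Choose $t_0$ so that the term $C\kappa K$ in equation 25 is at most half of $c\kappa t^2K$. Equations 25 and 26 then force $\sqrt{\kappa\tau}\ge c_\epsilon\kappa t^2$. Thus either $\tau\ge\tau_0$ or $\tau\ge c_\epsilon^2\gamma$, which proves the first bound in part 2 of Theorem 1.

### D.3 ALMOST COMPLETE OMISSION

Let $w=\phi\mathbf1_{Z\cap S}$. Apply Theorem 2 to the vector with entries $\sqrt{\phi_j}\,\mathbf1[j\in Z\cap S]$, whose squared norm is $\|w\|_1$. On the event in (E5), this and equation 6 give
$$\frac{t^2}d\|w\|_1^2-C\sqrt\kappa\|w\|_1\le w^{\mathsf T}Mw\le C_\epsilon\sqrt\kappa\|w\|_1.$$
Hence $\|w\|_1\le C_\epsilon K/\sqrt\gamma$. Restoring the exceptional features and the exceptional event adds $o(d)$ in expectation, so
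$$\mathbb E\sum_{j\in Z}\min\{1,y_j\}\le C_\epsilon K/\sqrt\gamma.$$

The explained variance satisfies $(1-\tau)W_z\le\mathbb E\|y\|^2=\mathbb E\langle y,z\rangle$. Pointwise,
$$y_jz_j\le\big(\min\{1,y_j\}\mathbf1[j\in Z]\big)^{2/3}(1+y_j)z_j.$$
By Cauchy–Schwarz, conditional Jensen, and (E4), we have $\sum_j\mathbb E[(1+y_j)^3z_j^3]\le CK$. Hölder's inequality now gives
$$(1-\tau)W_z\le(C_\epsilon K/\sqrt\gamma)^{2/3}(CK)^{1/3}.$$
Since $W_z\asymp K$, we conclude that $1-\tau\le C_\epsilon\gamma^{-1/3}$. This completes the proof of Theorem 1. ∎

### D.4 PROOF OF COROLLARY 1

Fix $h$, and let $\Pi$ be the projector onto its orthogonal complement. Then
$$U^{\mathsf T}z=\frac{\langle a,z\rangle}d\,h+\Pi U^{\mathsf T}z.$$
Gaussian integration by parts gives $\mathbb E[a_jz_j]=t\pi$, so $\langle a,z\rangle/d\to\kappa t=1$ in probability. Since $U\Pi$ is independent of $z$,
$$\frac1d\|\Pi U^{\mathsf T}z\|^2\longrightarrow\frac\kappa\pi\int s^2d\nu\le2\kappa$$
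in probability. The laws of these quantities do not depend on $h$, and (E1) bounds the normalized error by $O(1)$. A typical $U$ therefore has $\mathbb E_\mu\|h-\widehat h\|^2\le(2/t+o(1))d$. Finally, $K\le d/t$ and $\gamma=t^3$, so Theorem 1 gives the result for sufficiently large $t$. ∎
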